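# Characterization of probability distributions via power-mixture equations with weighted sums

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study functional equations of power-mixture type which include the distributional equations $Z\stackrel{d}{=}X+TZ+\sum_iU_iX_i$. Here the $X_i$ are independent copies of the unknown $X\ge0$, $Z$ is its length-biased version, and $T,U_1,U_2,\dots$ are given nonnegative random variables with $\sum_iU_i<\infty$. Hu, Lin and Stoyanov treated solutions with finite variance when all $U_i=0$. We give a necessary and sufficient condition for the existence of a solution with prescribed mean. The solution is unique if all $U_i\le1$ and $T$ is either independent of $(U_i)$ or bounded by 1. Some restriction on the weights is needed: for a constant $q\ge 0$, the equation $Z\stackrel{d}{=}X_1+qX_2$ has exactly one solution with prescribed mean if and only if $q\le e^{3\pi/2}$. For larger $q$ it has a continuum of solutions, all with the same moments.

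## 1. Introduction

We are concerned with characterizing a distribution $F$ on $[0,\infty)$, with mean $\mu\in(0,\infty)$, by an equation linking it to its length-biased distribution $x\,dF(x)/\mu$. Let $X\sim F$, let $Z$ have the length-biased distribution, and write $\hat F$ for the Laplace–Stieltjes transform (LS-transform) of $F$.

Hu, Lin and Stoyanov [8] considered the power-mixture equation $\hat F(s)=\varphi\big(\mu\int_0^s\hat F_{TZ}(x)\,dx\big)$, where $T\ge0$ is a given random variable and $\varphi$ belongs to one of several families of LS-transforms. Their main theorem gives necessary and sufficient conditions for it to have exactly one solution with mean $\mu$ and finite variance.

That equation describes the fixed points of a smoothing transform with mixed Poisson weights, and for smoothing transforms more is known. Fixed points with finite mean were characterized by Lyons [12], Iksanov [9], and Alsmeyer and Iksanov [2]. General fixed points are described, under mild assumptions, by Alsmeyer, Biggins and Meiners [1] and by Alsmeyer and Meiners [3]. So merely removing the variance condition from [8] would add little.

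This theory does not cover the equation
$$Z\stackrel{d}{=}X_1+UX_2,\tag{1}$$
where $X_1,X_2\sim F$ and $U\ge0$ are independent. Pitman and Yor [14] solved it when $U$ is the square of a uniform variable. The general case was left open in [8, Remark 4]. The difficulty is that the natural iteration for (1) reverses the order of LS-transforms, whereas a smoothing transform preserves it.

We extend the main theorem of [8] to a class of equations containing both kinds of terms (Theorem 1). We then determine exactly which constants $U=q$ make (1) a characterization (Theorem 2). The new content concerns nonzero weights $U_i$; we claim no novelty when they all vanish.

The results are stated in Section 2 and illustrated in Section 3. Section 4 contains the lemmas, Section 5 the proofs of the theorems, and Section 6 some comments.

## 2. Formulation of the problem. Main results

Let $W\ge0$ be a random variable with LS-transform $\varphi$. Let $T,U_1,U_2,\dots$ be nonnegative random variables, possibly dependent, with
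$$S:=\sum_iU_i<\infty\quad\text{a.s.}$$
Given $F$ with mean $\mu\in(0,\infty)$, take $X_1,X_2,\ldots\sim F$ and a length-biased $Z$, independent of each other and of $(T,U_1,U_2,\dots)$. Put
$$Y=TZ+\sum_iU_iX_i,\qquad \sigma(s)=\mu\int_0^s\hat F_Y(x)\,dx.\tag{2}$$
The variable $Y$ is finite a.s. We study the power-mixture equation
$$\hat F(s)=\varphi(\sigma(s))=\int_0^\infty e^{-w\sigma(s)}\,dF_W(w),\qquad s\ge0.\tag{3}$$
Since $\hat F_Z=-\hat F'/\mu$, for $W=1$ this is equivalent to $Z\stackrel d=X+Y$ with $X$ and $Y$ independent.

When $\mathsf E[W]=1$, let $W^*$ be a length-biased version of $W$, independent of $(T,U_1,U_2,\dots)$, and put $Q=TW^*+S$. Let $(T_k,Q_k)$ be independent copies of $(T,Q)$, and set $\Pi_0=1$, $\Pi_k=T_1\cdots T_k$.

**Theorem 1.** *Fix $\mu\in(0,\infty)$.*

*(a) Eq. (3) has a solution with mean $\mu$ if and only if*
$$\mathsf E[W]=1\quad\text{and}\quad\sum_{k\ge1}\Pi_{k-1}Q_k<\infty\ \text{ a.s.}\tag{4}$$

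*(b) Suppose that all $U_i\le1$ a.s., and that either $T$ is independent of $(U_i)_{i\ge1}$ or $T\le1$ a.s. Then (4) holds if and only if Eq. (3) has exactly one solution with mean $\mu$.*

*(c) With or without the assumptions of (b), Eq. (3) has a solution with mean $\mu$ and finite variance if and only if*
$$\mathsf E[W]=1,\quad \mathsf E[W^2]<\infty,\quad \mathsf E[S]<\infty,\quad \mathsf E[T]<1.\tag{5}$$
*In this case every solution with mean $\mu$ satisfies*
$$\mathsf{Var}[X]=\frac{\mathsf{Var}[W]+\mathsf E[S]+\mathsf E[T]}{1-\mathsf E[T]}\,\mu^2.\tag{6}$$

Condition (4) can be made explicit. If $\mathsf P[T=0]>0$, the series has only finitely many nonzero terms. If $T>0$ a.s., then by Goldie and Maller [6, Theorem 2.1] it converges a.s. if and only if
$$\Pi_n\to0\ \text{a.s.}\quad\text{and}\quad \mathsf E[J(\log^+Q)]<\infty,\qquad J(x)=\frac{x}{\mathsf E[\min(\log^-T,x)]},$$
with $J(0)$ defined by continuity. This gives two corollaries.

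**Corollary 1.** *Under the assumptions of Theorem 1(b), let $\mathsf E|\log T|<\infty$. Then Eq. (3) has exactly one solution with mean $\mu$ if and only if*
$$\mathsf E[W]=1,\quad \mathsf E[W\log^+W]<\infty,\quad \mathsf E[\log^+S]<\infty,\quad \mathsf E[\log T]<0.$$

**Corollary 2.** *For every random variable $U\ge0$, Eq. (1) has a solution with mean $\mu$. Each such solution has variance $\mu^2\mathsf E[U]$, finite or infinite. The solution is unique if $U\le1$ a.s.*

For a constant weight the answer is complete.

**Theorem 2.** *Let $q\ge0$ and $\mu\in(0,\infty)$. The equation*
$$Z\stackrel d=X_1+qX_2\tag{7}$$
*has exactly one solution with mean $\mu$ if and only if $q\le e^{3\pi/2}\approx111.3$. If $q>e^{3\pi/2}$, it has a continuum of absolutely continuous solutions with mean $\mu$, and they have the same finite moments of all orders.*

## 3. Examples

**Example 1.** Let all $U_i=0$, so that Theorem 1(b) applies to every $T$. For random variables $A,B\ge0$, take
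$$\varphi(s)=\mathsf E\Big[\exp\Big(-A\int_0^s\hat F_B(t)\,dt\Big)\Big].$$
Then $\mathsf E[W]=\mathsf E[A]$, and $\mathsf{Var}[W]=\mathsf{Var}[A]+\mathsf E[B]$ when $\mathsf E[A]=1$. Thus (5) and (6) become the conditions and the variance formula of Theorem 1 in [8]. Theorems 2–5 there correspond to other choices of $\varphi$.

**Example 2.** Let $a>0$, let $n\ge0$ be an integer, and let $V$ have the beta distribution with parameters $1$ and $(n+1)a$. With independent variables on the right, consider
$$Z\stackrel d=X+V(Z+X_1+\dots+X_n).$$
If $X$ is gamma with shape $a$, the sum in parentheses is gamma with shape $(n+1)a+1$. Its product with $V$ is exponential, so the equation holds. By Theorem 1(b), with $T=U_1=\dots=U_n=V$, the equation characterizes this gamma distribution up to scale. The case $n=0$ is Example 2(c) of [8].

**Example 3.** Let $U\in[0,1]$, and let $T$ be lognormal and independent of $U$. Then $Z\stackrel d=X_1+UX_2+TZ$ has exactly one solution with mean $\mu$ if and only if $\mathsf E[\log T]<0$. Its variance is finite if and only if $\mathsf E[T]<1$.

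## 4. Seven lemmas

The first three lemmas are needed for Theorem 1. Let $\mathcal L$ be the set of LS-transforms of probability distributions on $[0,\infty)$. For $g\in\mathcal L$ put $\sigma_g(s)=\int_0^sg(x)\,dx$. Write $\|\cdot\|_s$ for the supremum norm on $[0,s]$.

**Lemma 1.** *Let $\xi_j\ge0$ be i.i.d. and not a.s. zero, and let $a_j\in[0,\infty)$. If $\sum\xi_j\min(a_j,1)<\infty$ a.s., then $\sum a_j<\infty$ and $\sum a_j\xi_j<\infty$ a.s.*

**Proof.** Let $\chi$ be the LS-transform of $\xi_1$. Then $\prod_j\chi(\min(a_j,1))>0$, while $1-\chi(a)\ge a(1-\chi(1))$ on $[0,1]$. Hence $\sum\min(a_j,1)<\infty$. In particular, only finitely many $a_j$ exceed 1, and both claims follow. ∎

**Lemma 2.** *For $\psi,g_1,g_2\in\mathcal L$ and $s\ge0$,*
$$\|g_1\psi(\sigma_{g_1})-g_2\psi(\sigma_{g_2})\|_s\le\|g_1-g_2\|_s.$$

**Proof.** By mixing, it suffices to take $\psi(x)=e^{-wx}$. Let $g=rg_1+(1-r)g_2$ with $r\in[0,1]$, and let $x\le s$. Since $xg(x)\le\sigma_g(x)$,
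$$\big|\partial_r\big(g(x)e^{-w\sigma_g(x)}\big)\big|\le e^{-w\sigma_g(x)}(1+wxg(x))\,\|g_1-g_2\|_s\le\|g_1-g_2\|_s.$$
Now integrate over $r$. ∎

The next estimate controls the order-reversing terms without any moment assumption.

**Lemma 3.** *Let $(\xi_i,u_i)$ be countably many random pairs with $\xi_i\ge0$, $0\le u_i\le1$ and $c:=\sum\xi_iu_i<\infty$ a.s. For $g_1,g_2\in\mathcal L$ put*
$$L_j(s)=\sum_i\xi_i\sigma_{g_j}(u_is),\qquad k_j(s)=\mathsf E[e^{-L_j(s)}].$$
*If $g_j=h_jk_j$ with $h_j$ positive and nonincreasing, $j=1,2$, then $\|g_1-g_2\|_s\le\|h_1-h_2\|_s$ for all $s\ge0$.*

**Proof.** First fix $j$ and omit it, writing $\sigma=\sigma_g$. Let $x>0$. Since $L(x)\le cx$, we have $k(x)>0$. Since $u_i\le1$ and $g$ is nonincreasing,
$$L(x)-L(t)\ge c\,(\sigma(x)-\sigma(t)),\qquad 0\le t\le x.$$
Taking $t=0$ shows that $\beta:=\mathsf E[ce^{-L(x)}]/k(x)$ is finite. Jensen's inequality for the probability measure $e^{-L(x)}d\mathsf P/k(x)$ gives
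$$k(t)\ge k(x)\,e^{\beta(\sigma(x)-\sigma(t))}.$$
In particular, $k(x)\le e^{-\beta\sigma(x)}$. As $h$ is nonincreasing, we also get $g(x)\le g(t)e^{-\beta(\sigma(x)-\sigma(t))}$. Multiplying by $\beta$ and integrating over $t\in[0,x]$ yields
$$x\,h(x)\,\mathsf E[ce^{-L(x)}]=\beta xg(x)\le1-e^{-\beta\sigma(x)}\le1-k(x).\tag{8}$$

Now suppose $D:=\|g_1-g_2\|_s>0$. Choose $x\in(0,s]$ and the labels so that $g_1(x)-g_2(x)=D$, and evaluate all functions at $x$. We have $|L_1-L_2|\le cxD$, so convexity of the exponential gives $k_1-k_2\le xD\,\mathsf E[ce^{-L_1}]$. Considering the cases $h_1\ge h_2$ and $h_1<h_2$ separately, and then using (8), we obtain
$$D=h_1k_1-h_2k_2\le k_1(h_1-h_2)^++h_1(k_1-k_2)^+\le k_1\|h_1-h_2\|_s+(1-k_1)D.$$
Since $k_1>0$, the claim follows. ∎

The remaining lemmas are needed for Theorem 2. With $\tau=\log q>0$, Eq. (7) will be transformed into the delay equation
$$y'(t)=e^{y(t-\tau)}-1.\tag{9}$$
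Its solutions have the following property, by the method of steps.

**(P)** If $y\ge0$ on $[t_0-\tau,t_0]$, then $y$ is nondecreasing on $[t_0,\infty)$. If $y\le0$ there, then $y$ is nonincreasing on $[t_0,\infty)$. If the sign is strict, then $|y|$ grows at least linearly.

The next lemma is the special case for (9) of Theorems 2.1 and 7.1 of Mallet-Paret and Sell [13].

**Lemma 4.** *(a) The $\omega$-limit set of a solution of (9) that is bounded on a right half-line either is a nonconstant periodic orbit or contains the only equilibrium, $0$.*

*(b) The derivative of a nonconstant periodic solution has exactly two zeros in each minimal period, and changes sign at both.*

**Lemma 5.** *If $0<\tau\le3\pi/2$, then (9) has no nonconstant periodic solution.*

**Proof.** Suppose $y$ is such a solution, with minimal period $P=2\pi/\omega$. It is smooth. Put $w=e^y$, and let $y_n,w_n$ be the Fourier coefficients with respect to $e^{in\omega t}$. Write $\langle\cdot\rangle$ for the mean over a period and $\|\cdot\|$ for the corresponding $L^2$ norm. Set
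$$\theta=2\pi-\omega\tau,\qquad \rho_n=|w_n|^2\Big/\sum_{j\ge1}|w_j|^2\quad(n\ge1).$$
By (9), $w_0=1$ and $in\omega y_n=e^{in\theta}w_n$ for $n\ne0$.

*Step 1 (A Fourier inequality).* Let
$$G(\zeta)=\exp\Big(\frac{y_0}2+\sum_{n\ge1}y_n\zeta^n\Big)=\sum_{j\ge0}a_j\zeta^j.$$
Then $|G(e^{i\omega t})|^2=w(t)$, so $\sum|a_j|^2=1$ and
$$\sum_jj|a_j|^2=\langle\zeta G'\overline G\rangle=\sum_{n\ge1}ny_n\overline{w_n}=\frac1{i\omega}\sum_{n\ge1}|w_n|^2e^{in\theta}.$$
We now use an inequality known from Gérard and Grellier [5]. By Cauchy–Schwarz,
$$1+2\sum_{n\ge1}|w_n|^2=\langle|G|^4\rangle=\sum_n\Big|\sum_{j+k=n}a_ja_k\Big|^2\le\sum_{j,k}(j+k+1)|a_j|^2|a_k|^2=1+2\sum_jj|a_j|^2.$$
Therefore
$$\sum_{n\ge1}\rho_ne^{in\theta}=i\kappa\quad\text{for a real }\kappa\text{ with }\omega\le\kappa\le1.\tag{10}$$
Write $\theta=\pi/2+\eta$. Since $\tau\le3\pi/2$ and $\omega\le1$,
$$\eta\ge0,\qquad \omega\ge\omega_0(\eta):=1-\frac{2\eta}{3\pi}.$$
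If $\eta=0$, then $\kappa=1$, so $w_n=y_n=0$ for all even $n\ne0$. Then $w(t+P/2)=2-w(t)$ and $y(t+P/2)=2y_0-y(t)$. This makes $w(2-w)$ constant, which is impossible. Hence $\eta>0$.

*Step 2 (The bound $\eta<\pi/6$).* Let $d=P-\tau=\theta/\omega\in(0,P)$. By periodicity, $x(t)=y(-t)$ solves Wright's equation
$$x'(t)=1-e^{x(t-d)}.$$
By Lemma 4(b), after a translation we have $x>0$ on $(0,\ell)$ and $x<0$ on $(\ell,P)$. The maximum $M>0$ is attained at $d$, and the minimum $-m<0$ at $\ell+d$. Hence $\alpha=\ell-d$ and $\beta=P-\ell-d$ are positive. With $\Gamma=|e^x-1|$, integration between consecutive zeros and extrema gives
$$M=\int_0^\alpha\Gamma=\int_{\ell+\beta}^P\Gamma,\qquad m=\int_\alpha^\ell\Gamma=\int_\ell^{\ell+\beta}\Gamma.$$
Since $x''(t)=-e^{x(t-d)}x'(t-d)$, the function $x$ is convex on $[-\alpha-\beta,d-\beta]$ and concave on $[d-\beta,2d]$.

Suppose $\alpha+\beta\le d$. Comparison with chords gives
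$$x(t)\le \frac{Mt}{\alpha}\le x(\ell-t)\quad(0\le t\le\alpha),\qquad |x(\ell+t)|\le \frac{mt}{\beta}\le|x(P-t)|\quad(0\le t\le\beta).$$
The first chain implies $M\le\int_d^\ell\Gamma<m$. The second implies $m\le\int_{\ell+d}^P\Gamma<M$. This contradiction shows that $P=2d+\alpha+\beta>3d$, that is, $\eta<\pi/6$.

*Step 3 (Control of high frequencies).* Since $x'<1$, we have $x(t)\ge t$ for $t\le0$. As in the classical estimates of Wright [15],
$$M=\int_{-d}^0(1-e^{x(t)})\,dt\le d-1+e^{-d}.$$
Next, $\|y''\|=\|w'\|$ by (9). Integration by parts gives
$$\|w'\|^2=-\tfrac12\langle(w^2-1)y''\rangle\le\tfrac12(1+e^M)\,\|w-1\|\,\|w'\|.$$
Put $d_0=(\pi/2+\eta)/\omega_0(\eta)$, so that $d\le d_0$. Then
$$\sum_n(n^2-1)\rho_n\le K(\eta):=\bigg(\frac{1+\exp(d_0-1+e^{-d_0})}{2\omega_0(\eta)}\bigg)^2-1.\tag{11}$$

*Step 4 (The contradiction).* Let $\gamma=\eta+\pi/6$. If $n\le3$ or $(n+1)\eta\le\pi/6$, then the angle $(n-1)\pi/2+n\eta+\pi/6$ lies in $[\gamma,2\pi-\gamma]$ modulo $2\pi$. For these $n$ we have $\sin(n\theta+\pi/6)\le\cos\gamma$.

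Every other $n$ satisfies $n^2-1\ge\max\{15,\pi/(2\eta)\}$. Let $r$ be the sum of the $\rho_n$ over these other $n$. By (10),
$$\tfrac{\sqrt3}2\,\omega_0(\eta)\le\sum_n\rho_n\sin(n\theta+\pi/6)\le(1-r)\cos\gamma+r.$$
Together with (11), this gives
$$R(\eta):=\frac{\frac{\sqrt3}2\omega_0(\eta)-\cos\gamma}{1-\cos\gamma}\le r\le K(\eta)\min\Big\{\frac1{15},\frac{2\eta}\pi\Big\}.\tag{12}$$

On $[0,\pi/6]$ the function $K$ is increasing. So is $R$: in $1-R=(1-\frac{\sqrt3}2\omega_0)/(1-\cos\gamma)$, the logarithmic derivative of the numerator is below $1.4$, while that of the denominator is $\cot(\gamma/2)\ge\sqrt3$. Direct evaluation gives the following bounds.

| $\eta$ | $6^\circ$ | $12^\circ$ | $20^\circ$ | $26^\circ$ | $29^\circ$ | $30^\circ$ |
|---|---|---|---|---|---|---|
| $K(\eta)<$ | 2.11 | 2.90 | 4.45 | 6.20 | 7.35 | 7.79 |
| $15R(\eta)>$ | 2.96 | 4.92 | 6.67 | 7.59 | 7.97 | |

Each entry of the last row exceeds the bound for $K$ in the next column. By monotonicity, $15R>K$ on $[\pi/30,\pi/6]$.

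On $(0,\pi/30]$ the numerator of $R$ is convex and vanishes at $0$ with slope greater than $0.316$, and the denominator is less than $0.191$. So $R(\eta)>1.65\,\eta$ there, whereas $2\eta K(\eta)/\pi<1.35\,\eta$. Thus (12) fails for every $\eta\in(0,\pi/6)$. ∎

The characteristic function of (9) at zero is $\Delta(\lambda)=\lambda-e^{-\lambda\tau}$. It has exactly one real zero $\lambda_0$, and $0<\lambda_0<1$. All zeros with $\operatorname{Re}\lambda\ge0$ are simple, because $\Delta'(\lambda)=1+\tau\lambda$ at a zero.

**Lemma 6.** *Let $0<\tau\le3\pi/2$. There is $\varepsilon>0$ such that, up to translation, only two nonzero solutions of (9) on $\mathbb R$ satisfy $|y|\le\varepsilon$ on a left half-line. One is everywhere positive and the other everywhere negative.*

**Proof.** We use the local invariant manifold theory of retarded equations; see [7, Chapter 10] and [4, Chapters VIII–X]. A solution that stays close enough to $0$ on a left half-line lies there on the local centre-unstable manifold. The dimension of this manifold is the number of zeros of $\Delta$ with nonnegative real part.

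If $a+ib$ is a zero with $a\ge0$ and $b>0$, then
$$a=e^{-a\tau}\cos b\tau,\qquad b=-e^{-a\tau}\sin b\tau.$$
Hence $b\le1$ and $b\tau\ge3\pi/2$. So for $\tau<3\pi/2$ the manifold is the unstable curve tangent to the eigenfunction $e^{\lambda_0t}$. It consists of $0$ and two orbits. Near $0$ these have strict and opposite signs, which persist by (P).

For $\tau=3\pi/2$ the only additional zeros are $\pm i$. The flow on the centre manifold has normal form $A'=iA+c_1A|A|^2+O(|A|^4)$. Since $e^y-1=y+y^2/2+y^3/6+\cdots$, the formula for the Hopf coefficient [4, Chapter X] gives
$$c_1=\frac{e^{-i\tau}}{\Delta'(i)}\Big(\frac12+\frac1{\Delta(0)}+\frac{e^{-2i\tau}}{2\Delta(2i)}\Big)=-\frac{1+3i}{5(1+i\tau)}.$$
Thus $\operatorname{Re}c_1=-(1+3\tau)/(5(1+\tau^2))<0$, and only $A\equiv0$ stays small for all negative times.

By the reduction principle [10, Section 5.1], the flow on the three-dimensional centre-unstable manifold is locally topologically equivalent to the product of this centre flow and $x'=x$. So again only two nonzero orbits stay near $0$ in the past. They must be the two branches of the unstable curve. ∎

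Above the threshold, a complex zero of $\Delta$ provides a free parameter.

**Lemma 7.** *Let $q=e^\tau>e^{3\pi/2}$. There exist a nonreal $\lambda$ with $\delta:=\operatorname{Re}\lambda>0$, and positive functions $v_b(x)$, jointly continuous in $(b,x)\in[0,1]\times[0,\infty)$, which solve*
$$xv(x)=\int_0^xv(t)\,v\Big(\frac{x-t}q\Big)\,dt.\tag{13}$$
*They satisfy $v_b(x)=1+b\operatorname{Re}x^\lambda+o(x^\delta)$ as $x\to0$, and $v_0<1$ on $(0,\infty)$.*

**Proof.** As $\gamma$ runs through $(3\pi/2,2\pi)$, the function $\gamma e^{-\gamma\cot\gamma}/|\sin\gamma|$ passes from $3\pi/2$ to $\infty$. Choose $\gamma$ at which it equals $\tau$. Then $\lambda=(-\gamma\cot\gamma+i\gamma)/\tau$ is a zero of $\Delta$ with $\delta>0$. Moreover $\delta<|\lambda|=e^{-\delta\tau}$, so $\delta<\lambda_0<1$.

With $v=1+u$, Eq. (13) reads $u=\mathcal Mu+\mathcal B(u,u)$, where
$$\mathcal Mu(x)=\int_0^1[u(rx)+u(rx/q)]\,dr,\qquad \mathcal B(u,\tilde u)(x)=\int_0^1u((1-r)x)\,\tilde u(rx/q)\,dr.$$
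For $\operatorname{Re}\nu>0$, let $E_\nu$ be the space of functions $x^\nu p(\log x)$ with $p$ a polynomial. Then $\mathcal B(E_\nu,E_{\nu'})\subset E_{\nu+\nu'}$, and
$$(I-\mathcal M)x^\nu=\frac{\Delta(\nu)}{1+\nu}\,x^\nu.$$
Differentiating in $\nu$ shows that $I-\mathcal M$ preserves the degree of $p$ if $\Delta(\nu)\ne0$, and lowers it by exactly one otherwise. So it maps each $E_\nu$ onto itself. Fix a linear right inverse $\mathcal J$ on the direct sum of the $E_\nu$ which preserves each of them, and define
$$u_1=-x^{\lambda_0}+b\operatorname{Re}x^\lambda,\qquad u_n=\operatorname{Re}\mathcal J\sum_{j=1}^{n-1}\mathcal B(u_j,u_{n-j})\quad(n\ge2).$$
Each $u_n$ is polynomial in $b$. Its exponents have real part at least $n\delta$, and at least $n\lambda_0$ when $b=0$.

Choose $N>1/\delta$ and put $\bar u=u_1+\dots+u_N$. As $x\to0$, uniformly in $b$, we have $\bar u\to0$ and
$$\mathcal M\bar u+\mathcal B(\bar u,\bar u)-\bar u=\sum_{j,k\le N,\ j+k>N}\mathcal B(u_j,u_k)=o(x).$$
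We look for $u=\bar u+h$, with $h$ in the Banach space of real continuous functions on $(0,x_0]$ normed by $\sup|h(x)|/x$. In this space $\mathcal M$ has norm at most $(1+1/q)/2<1$. The map
$$h\mapsto\mathcal B(\bar u,h)+\mathcal B(h,\bar u)+\mathcal B(h,h)$$
has Lipschitz constant at most $2\sup_{(0,x_0]}|\bar u|+2x_0$ on the unit ball. For small $x_0$, the contraction principle therefore gives a solution $h$ in the unit ball, depending continuously on $b$. The required expansion follows, and so does $v_0=1-x^{\lambda_0}+o(x^{\lambda_0})$. Decreasing $x_0$, we may assume that all $v_b>0$ and that $v_0<1$ on $(0,x_0]$.

If $v_b$ is known and positive on $[0,x_1]$, then on $[x_1,qx_1]$ Eq. (13) is a linear Volterra equation with known positive continuous kernel and forcing term. Its solution is positive and continuous in $(b,x)$. This extends $v_b$ to $[0,\infty)$. Finally, at a first point $x>0$ with $v_0(x)=1$, the right side of (13) would be less than $x$. So no such point exists. ∎

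## 5. Proofs of the main results

Replacing $X$ by $X/\mu$, we assume throughout that $\mu=1$.

**Proof of Theorem 1.**

*Step 1 (Reduction).* Differentiating (3) at $0^+$ shows that $\mathsf E[W]=1$ is necessary, so we assume it. Then $\psi=-\varphi'$ is the LS-transform of $W^*$.

If $F$ solves (3) and $g=\hat F_Y$, then $\hat F=\varphi(\sigma_g)$ and $\hat F_Z=-\hat F'=g\,\psi(\sigma_g)$. Let $W_1,W_2,\dots$ be copies of $W$, independent of each other and of everything else. By (2),
$$g(s)=\mathsf E\Big[g(Ts)\exp\Big(-W^*\sigma_g(Ts)-\sum_iW_i\,\sigma_g(U_is)\Big)\Big].\tag{14}$$
Conversely, let $g\in\mathcal L$ solve (14). As $\sigma_g$ is a Bernstein function, $\varphi(\sigma_g)$ is the LS-transform of a distribution $F$, which has mean 1. Then (14) says that $g=\hat F_Y$, so $F$ solves (3).

We iterate (14), following the perpetuity approach of [12, 9]. With independent copies indexed by $k$, put
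$$L_{n,g}(s)=\sum_{k=1}^n\Big(W_k^*\,\sigma_g(\Pi_ks)+\sum_iW_{k,i}\,\sigma_g(\Pi_{k-1}U_{k,i}s)\Big),\qquad n\le\infty.$$
For finite $n$ we obtain
$$g(s)=\mathsf E\big[g(\Pi_ns)\,e^{-L_{n,g}(s)}\big].\tag{15}$$

*Step 2 (Necessity of (4)).* By (15), $g(s)\le\mathsf P[L_{\infty,g}(s)<\infty]$. Since $\sigma_g$ is increasing and concave, $\sigma_g(as)\ge\min(a,1)\,\sigma_g(s)$. Letting $s\to0^+$, we conclude that
$$\sum_kW_k^*\min(\Pi_k,1)+\sum_{k,i}W_{k,i}\min(\Pi_{k-1}U_{k,i},1)<\infty\quad\text{a.s.}$$
Apply Lemma 1 to each sum, conditionally on all $T_k$ and $U_{k,i}$. It gives $\sum\Pi_kW_k^*<\infty$ and $\sum\Pi_{k-1}S_k<\infty$ a.s., which is (4).

*Step 3 (Sufficiency of (4)).* Under (4), Lemma 1 shows that $\Pi_n\to0$ a.s. Also
$$C:=\sum_k\Pi_kW_k^*+\sum_{k,i}\Pi_{k-1}U_{k,i}W_{k,i}<\infty\quad\text{a.s.},$$
because the second sum has conditional mean $\sum\Pi_{k-1}S_k$ given the $T_k$ and $U_{k,i}$. By (15), every solution $g\in\mathcal L$ of (14) satisfies
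$$g(s)=\Phi g(s):=\mathsf E\big[e^{-L_{\infty,g}(s)}\big].\tag{16}$$
Conversely, (16) implies (14) by conditioning on the variables with $k=1$.

Let $\mathcal K$ be the set of $g\in\mathcal L$ with $g(s)\ge\mathsf E[e^{-sC}]$ for all $s\ge0$. It is nonempty and convex. By Helly's theorem and the continuity theorem, it is compact for locally uniform convergence. For each $g\in\mathcal L$, the function $L_{\infty,g}$ is a.s. a Bernstein function bounded by $Cs$, so $\Phi g\in\mathcal K$. By dominated convergence, $\Phi$ is continuous on $\mathcal K$. The Schauder–Tychonoff theorem now gives a solution of (16). This proves (a).

*Step 4 (Uniqueness).* Let $g_1,g_2\in\mathcal L$ solve (14), and put $D(s)=\|g_1-g_2\|_s$. By Step 2, condition (4) holds.

Suppose first that $T$ is independent of $(U_i)$. Then Lemma 3 applies to (14), with the pairs $(W_i,U_i)$ and
$$h_j(s)=\mathsf E\big[g_j(Ts)\,\psi(\sigma_{g_j}(Ts))\big].$$
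Together with Lemma 2, it gives
$$D(s)\le\|h_1-h_2\|_s\le\mathsf E[D(Ts)].$$
Hence $D(s)\le\mathsf E[D(\Pi_ns)]$ for every $n$. Since $D\le1$, $D(0^+)=0$ and $\Pi_n\to0$ a.s., we get $D=0$.

Suppose instead that $T\le1$ a.s. Then all the scale factors $\Pi_k$ and $\Pi_{k-1}U_{k,i}$ are at most 1. So Lemma 3 applies to (16), with $c=C$ and $h_1=h_2=1$, and again $D=0$. Since $g$ determines $F$, this proves (b).

*Step 5 (Variance).* The identity $\hat F_Z=g\,\psi(\sigma_g)$ and (2) give, in $[0,\infty]$,
$$\mathsf E[X^2]=\mathsf E[Z]=\mathsf E[W^2]+\mathsf E[Y],\qquad \mathsf E[Y]=\mathsf E[T]\,\mathsf E[X^2]+\mathsf E[S].$$
If $\mathsf E[X^2]<\infty$, these relations imply (5) and (6). Conversely, (5) gives
$$\mathsf E[C]=\mathsf E\Big[\sum_k\Pi_{k-1}Q_k\Big]=\frac{\mathsf E[T]\,\mathsf E[W^2]+\mathsf E[S]}{1-\mathsf E[T]}<\infty.$$
So a solution exists. By (16), every solution satisfies $g(s)\ge\mathsf E[e^{-sC}]$. Hence $\mathsf E[Y]\le\mathsf E[C]$, and $\mathsf E[X^2]<\infty$. ∎

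**Proof of Theorem 2.** Corollary 2 gives existence for all $q$, and uniqueness for $q\le1$. By (7),
$$\mathsf E[X^{n+1}]=\mathsf E[(X_1+qX_2)^n].$$
So by induction all moments are finite and the same for all solutions.

Let $q=e^\tau>1$. For $f=\hat F$, Eq. (7) reads $f'(s)=-f(s)f(qs)$. For any positive solution $f$ of this differential equation on $(0,\infty)$, the function
$$y(t)=\log f(e^{-t})-t-\tau\tag{17}$$
solves (9) on $\mathbb R$. The condition $f(0^+)=1$ becomes $y(t)+t\to-\tau$ as $t\to\infty$.

*Step 1 (Uniqueness for $\tau\le3\pi/2$).* We first show that $y$ is bounded on $(-\infty,0]$. Note that $y'>-1$.

If $y(t_0)\ge\tau$, then $y\ge0$ on $[t_0,t_0+\tau]$. By (P), this contradicts $y(+\infty)=-\infty$. If $t_0\le0$ and $y(t_0)\le-\tau$, then $y\le0$ on $[t_0-\tau,t_0]$, and (P) gives $y(t_0)\ge y(0)$. Thus
$$\min\{-\tau,y(0)\}\le y<\tau\quad\text{on }(-\infty,0].$$

Let $\mathcal A$ be the set of locally uniform limits of $y(t_n+\cdot)$ with $t_n\to-\infty$. By the Arzelà–Ascoli theorem it is nonempty. It is closed and translation invariant, and it consists of bounded solutions of (9) on $\mathbb R$. Applying Lemmas 4(a) and 5 to any of its elements, we see that $0\in\mathcal A$. Choose $t_n\to-\infty$ with $y(t_n+\cdot)\to0$.

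Suppose that $y(t)$ does not tend to $0$ as $t\to-\infty$. Take $\varepsilon$ as in Lemma 6 and smaller than $\limsup_{t\to-\infty}|y(t)|$. Let $t_n'$ be the first time after $t_n$ at which $|y|=\varepsilon$. Then $t_n'\to-\infty$ and $t_n'-t_n\to\infty$. A subsequential limit $\tilde y\in\mathcal A$ of $y(t_n'+\cdot)$ therefore satisfies $|\tilde y|\le\varepsilon$ on $(-\infty,0]$ and $|\tilde y(0)|=\varepsilon$. By Lemma 6 and (P), $\tilde y$ is unbounded, a contradiction.

So $y(-\infty)=0$. By Lemma 6, $y$ is a translate of the negative solution described there. The condition $y(t)+t\to-\tau$ fixes the translation, so $f$ is unique.

*Step 2 (Non-uniqueness for $\tau>3\pi/2$).* We show that the functions $v_b$ of Lemma 7 are integrable for small $b$.

Put $f(s)=q\int_0^\infty e^{-sx}v_0(x)\,dx$, so that $f(s)<q/s$. By (13), $f'(s)=-f(s)f(qs)$. Hence (17) defines a negative solution $y$ of (9). By (P), $e^y$ is integrable at $+\infty$. Since $(y(t)+t)'=e^{y(t-\tau)}$, the function $y(t)+t$ has a finite limit at $+\infty$. Thus $f(0^+)<\infty$, and $v_0$ is integrable.

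Splitting the integral in (13) at $x/2$ gives, for every positive solution $v$,
$$xv(x)\le(1+q)\Big(\int_0^xv\Big)\sup_{[x/(2q),\,x]}v.\tag{18}$$
Applying this twice to the bounded integrable function $v_0$ yields $v_0(x)=O(x^{-2})$. Choose $C_0$ with $v_0(x)<C_0(1+x)^{-2}$ for all $x\ge0$, and put $x_*=4q^2(1+q)C_0$.

By continuity, there is $b_0>0$ such that $v_b(x)<C_0(1+x)^{-2}$ on $[0,x_*]$ for all $b\in[0,b_0]$. If equality held for the first time at some $x>x_*$, then (18) would give
$$xv_b(x)\le(1+q)\,C_0\cdot4q^2C_0(1+x)^{-2}=x_*v_b(x),$$
which is impossible. So the bound holds on all of $[0,\infty)$. In particular, $m_b=q\int_0^\infty v_b$ is finite, positive and continuous in $b\in[0,b_0]$.

The function $p_b(x)=q\,v_b(m_bx)$ is a continuous probability density on $[0,\infty)$. By (13),
$$xp_b(x)=\int_0^xp_b(t)\,\frac1q\,p_b\Big(\frac{x-t}q\Big)\,dt.$$
Integrating shows that $p_b$ has mean 1, and the identity is then exactly (7). Finally,
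$$\limsup_{x\to0}\,x^{-\delta}\big(p_b(x)/q-1\big)=b\,m_b^{\delta}.$$
The right side is continuous in $b$, vanishes at $b=0$ and is positive for $b>0$. So it takes a continuum of values, and different values correspond to different distributions. ∎

## 6. Concluding remarks

**Remark 1.** The conditions (5) hold for Eq. (7) with every $q$. By Theorem 2, they do not ensure uniqueness once large weights are allowed, and no moment assumption on $X$ restores it.

**Remark 2.** Non-uniqueness is classical for the simpler equation $Z\stackrel d=qX$, which is solved by a lognormal distribution and by many others with the same moments; see López-García [11] and the references there. For that equation it occurs for every $q>1$. Adding one independent copy of $X$ moves the threshold from $1$ to $e^{3\pi/2}$.

**Remark 3.** Theorem 1 settles existence for all equations (3), but we do not have a complete criterion for uniqueness. Our results leave it open for Eq. (1) with a general nonconstant $U$ satisfying $\mathsf P[U>1]>0$. They also leave it open for Eq. (3) when $\mathsf P[T>1]>0$ and $T$ depends on the weights $U_i\le1$.

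## References

[1] G. Alsmeyer, J. D. Biggins, M. Meiners, The functional equation of the smoothing transform. *Ann. Probab.* 40 (2012), 2069–2105.

[2] G. Alsmeyer, A. Iksanov, A log-type moment result for perpetuities and its application to martingales in supercritical branching random walks. *Electron. J. Probab.* 14 (2009); arXiv:0804.0961.

[3] G. Alsmeyer, M. Meiners, Fixed points of inhomogeneous smoothing transforms. *J. Difference Equ. Appl.* 18 (2012); arXiv:1007.4509.

[4] O. Diekmann, S. A. van Gils, S. M. Verduyn Lunel, H.-O. Walther, *Delay Equations: Functional-, Complex-, and Nonlinear Analysis*. Springer, 1995.

[5] P. Gérard, S. Grellier, The cubic Szegő equation. *Ann. Sci. Éc. Norm. Supér.* 43 (2010), 761–810.

[6] C. M. Goldie, R. A. Maller, Stability of perpetuities. *Ann. Probab.* 28 (2000), 1195–1218.

[7] J. K. Hale, S. M. Verduyn Lunel, *Introduction to Functional Differential Equations*. Springer, 1993.

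[8] C.-Y. Hu, G. D. Lin, J. M. Stoyanov, Characterization of probability distributions via functional equations of power-mixture type. arXiv:2009.09148 (2020).

[9] A. M. Iksanov, Elementary fixed points of the BRW smoothing transforms with infinite number of summands. *Stochastic Process. Appl.* 114 (2004), 27–50.

[10] Yu. A. Kuznetsov, *Elements of Applied Bifurcation Theory*, 3rd ed. Springer, 2004.

[11] M. López-García, Characterization of distributions with the length-bias scaling property. *Electron. Commun. Probab.* 14 (2009), 186–191.

[12] R. Lyons, A simple path to Biggins' martingale convergence for branching random walk. In *Classical and Modern Branching Processes*, Springer, 1997, 217–221.

[13] J. Mallet-Paret, G. R. Sell, The Poincaré–Bendixson theorem for monotone cyclic feedback systems with delay. *J. Differential Equations* 125 (1996), 441–489.

[14] J. Pitman, M. Yor, Infinitely divisible laws associated with hyperbolic functions. *Canad. J. Math.* 55 (2003), 292–330.

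[15] E. M. Wright, A non-linear difference-differential equation. *J. Reine Angew. Math.* 194 (1955), 66–87.
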